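# One Lower Bound on Power Can Make Optimal Power Flow over Tree Networks Hard

Claude

*Autonomous unpublished manuscript*

Abstract— **Optimal power flow (OPF) on a tree has zero duality gap when loads may be over-satisfied, that is, when no power injection has a lower bound. We ask whether the problem stays tractable if a single leaf is exempt from this assumption. We consider networks whose lines share a fixed rational ratio $X/R$, with passive shunts and bus-dependent voltage bounds allowed. A lower bound on the reactive injection of the leaf is known to be harmless when $X/R\le1$. We prove that it makes feasibility NP-hard for every $X/R>1$. For a lower bound on the real injection the two ranges are reversed. Fixing the complex injection of the leaf makes the minimization of $\sum_k|V_k|^2$ NP-hard for every ratio. The hardness is in the weak sense. We also give $n$-bus instances with one injection lower bound for which every semidefinite relaxation that is exact for all nonnegative diagonal costs has size $2^{\Omega(n^{1/13})}$. The proofs use an over-satisfied feeder whose least power intake, as a function of its supply voltage, comes close to a parabola near exponentially many prescribed points and nowhere else.**

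## I. Motivation

The optimal power flow (OPF) problem chooses the voltages of a power network so as to minimize a cost, subject to limits on voltages and power injections. It is non-convex, and feasibility on general networks is strongly NP-hard [1]. Its semidefinite relaxation [2], [3] is nevertheless often exact, and the reasons are best understood on tree (radial) networks. Bose, Gayme, Low and Chandy [4] minimized the sum of the squared voltage magnitudes over a tree. They proved that the duality gap vanishes once all lower bounds on real and reactive injections are removed, an assumption called load over-satisfaction. Related results appear in [5], [6].

Later work restored some of the lower bounds. The relaxation is exact if, for each line, the corresponding off-diagonal entries of the cost and constraint matrices lie in a half-plane bounded by a line through the origin [6]–[8]. Without this condition the relaxation can fail even on two buses [9]. Lehmann, Grastien and Van Hentenryck [10] proved that feasibility is NP-hard on a star. Their star has a fixed load at the center, a lower bound at every leaf and an angle limit on every line. Each line encodes one binary choice.

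These results suggest that difficulty grows with the number of lines that violate the half-plane condition. The first case to examine is then a tree that allows over-satisfaction everywhere except at one leaf. At most one line violates the condition, and the remaining non-convexity is one equation in four real variables. We are not aware of earlier work on the complexity of this case. We show that it is already NP-hard, and we locate the boundary in terms of the common ratio $X/R$ of the lines.

| Constraint added at one leaf | $X/R<1$ | $X/R=1$ | $X/R>1$ |
|---|---|---|---|
| Lower bound on reactive power | zero gap | zero gap | NP-hard |
| Lower bound on real power | NP-hard | zero gap | zero gap |
| Fixed complex injection | NP-hard | NP-hard | NP-hard |

The zero-gap entries follow from [7], [8], and the hardness entries are proved here. In the first two rows feasibility is hard. The last row concerns the objective of [4]. Compared with [10], the number of offending lines drops to one, the degree is bounded and no line limits are used. We also prove, with no complexity assumption, that semidefinite relaxations of polynomial size cannot restore exactness for all diagonal costs.

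Our instances use shunts and bus-dependent voltage bounds, both of which belong to the model of [4]. Like those of [10], they contain exponentially large numbers. The results therefore concern exact solution. They are consistent with the scheme of Bienstock and Muñoz [11], which tolerates scaled constraint violations and has size polynomial in the inverse tolerance.

It is known that one concave direction can make an optimization problem NP-hard [12]–[14], and that box-constrained quadratic programs are hard at treewidth two [15]. Here the convex part of the problem must be built from the power flow equations of a tree. We borrow the idea of describing a curve by repeated folding, used for the circle in [16] and for the parabola in [17]. The telescoping identity in Lemma 3.2(a) is of this kind, and is closely related to the large shadows of Klee–Minty cubes [18]. What we add is a realization of the folds by over-satisfied buses, and the use of two folded paths fed from one bus to encode a partition problem.

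Section II states the model. Section III-A recalls the exact cases and Section III-B builds the feeder. Sections III-C and III-D prove the hardness results, and Section III-E bounds the size of exact relaxations. Section IV concludes.

## II. Problem formulation

Consider a network with $n$ buses. We write $i\sim j$ if buses $i$ and $j$ are joined by a line, whose admittance is $y_{ij}=g_{ij}-\mathbf{i}b_{ij}$. Bus $k$ has a shunt admittance $y_{kk}$ with $\operatorname{Re}y_{kk}\ge0$. We fix a rational number $\kappa>0$, the ratio $X/R$.

Assumption 1: The network is a tree, and every line has $g_{ij}>0$ and $b_{ij}=\kappa g_{ij}$.

We use the following quantities.

- $V_k$ is the complex voltage at bus $k$, and $v_k:=|V_k|^2$.
- $S_{ij}=P_{ij}+\mathbf{i}Q_{ij}:=g_{ij}(1+\mathbf{i}\kappa)(v_i-V_iV_j^*)$ is the power sent from $i$ toward $j$.
- $S_k=P_k+\mathbf{i}Q_k:=y_{kk}^*v_k+\sum_{j\sim k}S_{kj}$ is the injection at bus $k$.
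- $\ell_{ij}:=|V_i-V_j|^2$ and $s_{ij}:=\operatorname{Im}(V_iV_j^*)=-s_{ji}$.

Since $v_i-\operatorname{Re}(V_iV_j^*)=(v_i-v_j+\ell_{ij})/2$, we have

$$P_{ij}=g_{ij}\Big(\frac{v_i-v_j+\ell_{ij}}2+\kappa s_{ij}\Big),\qquad Q_{ij}=g_{ij}\Big(\kappa\,\frac{v_i-v_j+\ell_{ij}}2-s_{ij}\Big).\tag{1}$$

With $\omega:=(1+\kappa^2)/2$ it follows that

$$P_{ij}+P_{ji}=g_{ij}\ell_{ij}\ge0,\qquad P_{ij}+\kappa Q_{ij}=\omega g_{ij}(v_i-v_j+\ell_{ij}).\tag{2}$$

The OPF problem of [4] is the following.

**Primal Problem (P):**

$$\begin{aligned}\underset{V}{\text{minimize}}\quad&V^*V\\ \text{subject to}\quad&\underline P_k\le P_k\le\overline P_k,\quad \underline Q_k\le Q_k\le\overline Q_k,\quad \underline W_k\le v_k\le\overline W_k\quad\text{for all }k.\end{aligned}$$

The data are rational and written in binary. The voltage bounds are finite and positive. An injection bound may be infinite, in which case we call it absent. Because voltages are bounded, an absent bound can be replaced by a finite one that never binds.

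The constraints of P are linear in $W=VV^*$. Allowing any $W\succeq0$ gives the semidefinite relaxation, called DDP in [4]. The Lagrangian dual of P is strictly feasible and so has the same value as DDP. Hence the duality gap is zero when P and DDP have the same value.

The over-satisfied problem mP is P with every $\underline P_k$ and $\underline Q_k$ absent. We study the following extensions of it.

**Problems with one exceptional leaf:** There is a leaf $f$ such that $\underline P_k$ and $\underline Q_k$ are absent for all $k\ne f$. In addition,

- in problem $\mathrm{mP}_Q$, the bound $\underline P_f$ is absent;
- in problem $\mathrm{mP}_P$, the bound $\underline Q_f$ is absent;
- in problem $\mathrm{mP}_S$, we have $\underline P_f=\overline P_f$ and $\underline Q_f=\overline Q_f$.

Remark 1: Symmetry. Replace every admittance $y$ by $-\mathbf{i}y^*$ and every voltage by its conjugate. Then $S_k$ becomes $\mathbf{i}S_k^*=Q_k+\mathbf{i}P_k$, the ratio $\kappa$ becomes $1/\kappa$, and shunt resistors become shunt inductors. This exchanges $\mathrm{mP}_Q$ and $\mathrm{mP}_P$.

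## III. Conditions for exactness and hardness

After recalling the exact cases, we reduce from the NP-complete problem PARTITION [19]. Its input is a list of integers $\alpha_1,\dots,\alpha_m$. It asks for a *solution*, meaning a vector $\sigma\in\{\pm1\}^m$ with $\sum_k\sigma_k\alpha_k=0$. The reduction has three steps.

1) Construct two sets of $2^m$ numbers that intersect exactly when there is a solution.
2) Attach two over-satisfied paths to a hub. The real power that each path needs lies above a parabola in the hub voltage, up to a small error. It comes close to the parabola only near the points of the corresponding set.
3) Attach the exceptional leaf to the hub. It contributes a concave term that cancels the parabolas, so that a budget can be met only at a point common to both sets.

### A. The exact cases

The following is a special case of known results ([7]; see also [8, Theorem 1 and Corollary 3]). We include the argument because it shows where the threshold comes from.

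Theorem 3.1: Suppose Assumption 1 holds. Consider $\mathrm{mP}_Q$ with $\kappa\le1$, or $\mathrm{mP}_P$ with $\kappa\ge1$. For every $W$ feasible for DDP there is a feasible $V$ with $v_k=W_{kk}$ for all $k$. In particular the duality gap is zero.

Proof: By Remark 1 it suffices to treat $\mathrm{mP}_Q$; the shunts play no role. The relaxed flows obey (1) with $\ell_{ij}=W_{ii}+W_{jj}-2\operatorname{Re}W_{ij}$ and $s_{ij}=\operatorname{Im}W_{ij}$. On each line, $W_{ij}$ lies in the disk $|W_{ij}|^2\le W_{ii}W_{jj}$. Keeping the diagonal fixed, we move it along a ray until it reaches the boundary.

On a line that does not end at $f$, decrease $\ell_{ij}$. This decreases all four flows. On the line $f\sim j$, move $(\ell_{fj},s_{fj})$ in the direction $(-2,-\kappa)$. Then $(P_{fj},Q_{fj},P_{jf},Q_{jf})$ moves in the direction
$$(-1-\kappa^2,\ 0,\ \kappa^2-1,\ -2\kappa).$$
So no injection increases, and $Q_f$ is unchanged. On a tree the angle differences can be chosen independently. The new entries are therefore of the form $V_iV_j^*$ with $|V_k|^2=W_{kk}$. ■

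### B. A feeder that follows a parabola

Given integers $\alpha_1,\dots,\alpha_m$ with $m\ge1$, take an integer $K\ge3+\sum_k|\alpha_k|$ and set
$$G:=8(m+1),\qquad H:=3GK^m,\qquad D:=16H^3.$$
Define two lists by
$$D_0=D_0':=D,\qquad D_k:=GK^{m+1-k},\qquad D_k':=D_k+G\alpha_k\qquad(1\le k\le m).$$
We have $K^p-\sum_{i=1}^{p-1}K^i\ge K>\sum_k|\alpha_k|$ for all $p\ge1$. Hence in each list every entry is positive and exceeds the sum of the later entries. The entries with $k\ge1$ sum to at most $H$.

The next definitions are given for the first list. Primes denote the same objects for the second. For a real sequence $\xi=(\xi_0,\dots,\xi_{m+1})$ with $\xi_{m+1}=0$, define the *defects*
$$e_k:=\xi_{k+1}+D_k-|\xi_k|,\qquad0\le k\le m.$$
For $\sigma\in\{\pm1\}^m$, put $\sigma_{-1}:=1$, $\sigma_0:=-1$ and
$$\xi^\sigma_k:=\sigma_{k-1}\sum_{j=k}^m\sigma_jD_j,\qquad\text{so that}\qquad\xi_0^\sigma=-D+\sum_{k=1}^m\sigma_kD_k.\tag{3}$$

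Lemma 3.2:

(a) Every such sequence $\xi$ satisfies
$$\sum_{k=0}^m\big(2D_k\xi_{k+1}+D_k^2\big)=\xi_0^2+\sum_{k=0}^m\big(2|\xi_k|e_k+e_k^2\big).$$

(b) All defects of $\xi^\sigma$ are zero.

(c) Let $\xi,\xi'$ be sequences for the two lists, with $\xi_0=\xi_0'<0$ and $\sum_k(e_k^2+e_k'^2)\le8$. Then there is a solution $\sigma$ such that $|\xi_k-\xi_k^\sigma|<G/2$ for all $k$.

Proof: For (a), sum the identities $(\xi_{k+1}+D_k)^2-\xi_k^2=2|\xi_k|e_k+e_k^2$.

For (b), note that $\xi_k^\sigma=\sigma_{k-1}\sigma_k(D_k+\xi^\sigma_{k+1})$ and $|\xi^\sigma_{k+1}|<D_k$.

For (c), choose $\tau_k\in\{\pm1\}$ with $\xi_k=\tau_k|\xi_k|$, and let $\sigma_k:=\tau_0\cdots\tau_k$. This is consistent with $\sigma_0=-1$. Then
$$\xi_k-\xi_k^\sigma=\tau_k\big(\xi_{k+1}-\xi_{k+1}^\sigma-e_k\big),$$
so $|\xi_k-\xi_k^\sigma|\le\sum_j|e_j|$. Define $\sigma'$ from $\xi'$ in the same way. The Cauchy–Schwarz inequality gives
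$$\sum_j\big(|e_j|+|e_j'|\big)\le4\sqrt{m+1}<G/2.$$
Since $\xi_0=\xi_0'$, the numbers $\sum_{k\ge1}\sigma_kD_k$ and $\sum_{k\ge1}\sigma_k'D_k'$ differ by less than $G/2$. Both are multiples of $G$, so they are equal. That is,
$$\sum_{k=1}^m(\sigma_k-\sigma_k')K^{m+1-k}=\sum_{k=1}^m\sigma_k'\alpha_k.$$
The left side is a multiple of $K$, and the right side has modulus less than $K$. Both therefore vanish. The left side vanishes only if $\sigma=\sigma'$, and so $\sigma$ is a solution. ■

We now realize these sequences as voltages. Set
$$B:=3D,\quad\epsilon:=\frac1{36(m+1)B},\quad\Lambda:=\frac{3B^2}{\epsilon},\quad\theta:=\frac{\gamma}{\Lambda^{m+2}},\quad\eta:=\frac{2\theta^2}{D(1+\theta^2)}.$$
Here $\gamma\in(0,1)$ is a sufficiently small rational constant that depends only on $\kappa$. The constants in $O(\cdot)$ also depend only on $\kappa$, and not on $\gamma$. We will use
$$\eta\le\theta,\qquad\eta B\le6\theta^2,\qquad mD^2\theta\le\gamma.\tag{4}$$
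If $K=3+\sum_k|\alpha_k|$, all these numbers have polynomial length and can be computed in polynomial time.

For a bus $i$, write $v_i=1+\eta\,x(i)$. The *feeder* consists of a hub $o$ and two arms, one for each list. The hub has no shunt, and its voltage bounds are $|x(o)|\le H$. We abbreviate $x:=x(o)$. The injection bounds of the hub are set later.

The first arm is a path $o=a_0,p_0,a_1,p_1,\dots,p_m,a_{m+1}$. Define
$$L_0:=D,\qquad L_{k+1}:=L_k+D_k,\qquad\xi_k:=x(a_k)-L_k.$$
The data of the arm are as follows, for $0\le k\le m$.

- Lines: both lines at $p_k$ have conductance $\Lambda^{k+1}/(\omega\eta)$.
- Voltages: $L_k\le x(p_k)\le B$, and $0\le x(a_k)\le B$ if $k\ge1$. The last bus has $x(a_{m+1})=L_{m+1}$.
- Real power: $p_k$ has no shunt and has $\overline P=\epsilon$. Bus $a_{k+1}$ has a shunt conductance $2D_k/\eta$ and has $\overline P=(2D_k/\eta)(1+\eta L_{k+1})-D_k^2+\epsilon$.
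- Reactive power: $\overline Q=\Lambda^{k+1}\epsilon/\kappa$ at $p_k$, and also at $a_k$ if $k\ge1$.

All other injection bounds on the arm are absent. The second arm is built in the same way from the second list. The feeder has $4m+5$ buses and no lower bound on any injection.

Since $0\le L_k\le B$, the voltage bounds give $|\xi_k|\le B$. They also give $\xi_{m+1}=0$ and $\xi_0=\xi_0'=x-D<0$. Let
$$F:=P_{op_0}+P_{op_0'},\qquad E:=\sum_{k=0}^m\big(e_k^2+e_k'^2\big).$$
Thus $F$ is the real power that the hub sends into the arms.

Lemma 3.3:

(a) If $V$ satisfies the constraints of the feeder, then $F\ge2(D-x)^2+E-1$.

(b) For every solution $\sigma$ there is a $V$ that satisfies these constraints and has $\xi=\xi^\sigma$ and $F\le2(D-x)^2+1$.

Proof: We treat one arm at a time. Define $d(p_k):=0$ and $d(a_{k+1}):=2D_k\xi_{k+1}+D_k^2$, so that $|d(i)|\le B^2$. After subtracting the shunt term, the real power constraint at an arm bus $i\ne o$ reads
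$$\sum_{j\sim i}P_{ij}\le\epsilon-d(i).\tag{5}$$
Note also that $\Lambda^{k+1}\epsilon=3B^2\Lambda^k$.

(a) Let $i=p_k$, or $i=a_k$ with $1\le k\le m$. Add $\kappa$ times the reactive constraint at $i$ to (5). By (2) and $\ell_{ij}\ge0$,
$$\sum_{j\sim i}\omega\eta g_{ij}\big(x(i)-x(j)\big)\le\epsilon+B^2+\Lambda^{k+1}\epsilon\le2\Lambda^{k+1}\epsilon.$$
For $i=p_k$ this gives
$$x(a_{k+1})\ge2x(p_k)-x(a_k)-2\epsilon.\tag{6}$$
For $i=a_k$ it gives
$$\Lambda^{k+1}\big(x(a_k)-x(p_k)\big)\le2\Lambda^{k+1}\epsilon+\Lambda^kB\le3\Lambda^{k+1}\epsilon.$$
Together with $x(p_k)\ge L_k$, the last inequality yields
$$x(p_k)\ge L_k+\max(0,\xi_k)-3\epsilon.$$
This also holds for $k=0$, because $\xi_0<0$. Substituting it in (6), we obtain $x(a_{k+1})\ge L_k+|\xi_k|-8\epsilon$. That is, $e_k\ge-8\epsilon$.

Now sum (5) over the $2(m+1)$ buses of the arm other than $o$. Line losses are nonnegative, so $P_{op_0}\ge\sum_id(i)-2(m+1)\epsilon$. By Lemma 3.2(a),
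$$P_{op_0}\ge\xi_0^2+\sum_ke_k^2-18(m+1)B\epsilon=(D-x)^2+\sum_ke_k^2-\tfrac12.$$
Adding the two arms proves (a).

(b) Since $\sigma$ is a solution, (3) gives the same value $x=\sum_{k\ge1}\sigma_kD_k\in[-H,H]$ for both lists. On each arm take $\xi=\xi^\sigma$ and $x(p_k):=L_k+\max(0,\xi_k)$. By Lemma 3.2(b), $x(a_{k+1})=L_k+|\xi_k|$. Hence
$$x(a_k)\le x(p_k)\le x(a_{k+1}),\qquad2x(p_k)=x(a_k)+x(a_{k+1}).\tag{7}$$
The values rise from $x(p_0)=D$ to $L_{m+1}\le B$, so the voltage bounds hold.

It remains to choose the angles. For a line $i\sim j$ with $j$ farther from the hub, let $T_{ij}=-T_{ji}$ be the sum of $d$ over $j$ and all buses beyond it. Then $\sum_{j\sim i}T_{ij}=-d(i)$ for $i\ne o$, and $|T_{ij}|\le(m+1)B^2\le\Lambda$. We want
$$g_{ij}\Big(\frac{v_i-v_j}2+\kappa s_{ij}\Big)=T_{ij}.$$
As $g_{ij}\ge\Lambda/(\omega\eta)$, this prescribes a value $s_{ij}=O(\eta B)$. All magnitudes are $1+O(\eta B)$, so for small $\gamma$ this value is attained by an angle difference of size $O(\eta B)$. Therefore $\ell_{ij}=O(\eta^2B^2)$ and
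$$g_{ij}\ell_{ij}=O(\Lambda^{m+1}B^2\eta)=O(\Lambda^{m+2}\eta\,\epsilon)=O(\gamma\epsilon).$$
For small $\gamma$ we thus have $(1+\kappa^2)g_{ij}\ell_{ij}\le\epsilon$ on every line. By (1) and (2),
$$P_{ij}=T_{ij}+\tfrac12g_{ij}\ell_{ij},\qquad\kappa Q_{ij}=\omega\eta g_{ij}\big(x(i)-x(j)\big)-T_{ij}+\tfrac{\kappa^2}2g_{ij}\ell_{ij}.$$
The first formula gives (5). The second, with (7), gives
$$\kappa Q_{p_k}\le\epsilon,\qquad\kappa Q_{a_k}\le\Lambda^kB+B^2+\epsilon\quad(1\le k\le m).$$
Both right sides are at most $3B^2\Lambda^k=\Lambda^{k+1}\epsilon$, so the reactive constraints hold. Finally, Lemma 3.2(a) and (b) give $T_{op_0}=\xi_0^2$. Hence $P_{op_0}\le(D-x)^2+\frac12$ on each arm. ■

The parabola in Lemma 3.3 will be cancelled by a square root. Define
$$\zeta:=\sqrt{1+2x/D},\qquad\phi(x):=4D^2\zeta.$$
Then $\zeta\le\sqrt{3/2}$, and the choice of $\eta$ gives
$$(1+\theta^2)\,v_o=1+\theta^2\zeta^2.\tag{8}$$
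For $|t|\le1/2$, Taylor's theorem gives $|\sqrt{1+t}-1-t/2+t^2/8|\le|t|^3/2$. Taking $t=2x/D$, we get
$$\big|\phi(x)+2(D-x)^2-6D^2\big|\le16H^3/D=1.\tag{9}$$
We also fix a rational $\rho>0$, depending only on $\kappa$, with $|\rho^2/(1+\kappa^2)-1|\le0.01$.

### C. Case 1: One lower bound

Theorem 3.4: Suppose Assumption 1 holds with a fixed rational $\kappa$. Deciding feasibility is NP-hard for $\mathrm{mP}_Q$ if $\kappa>1$, and for $\mathrm{mP}_P$ if $\kappa<1$. This holds even on trees of maximum degree three whose bounds on the magnitudes $|V_k|$ all lie in $[0.95,1.05]$.

Proof: By Remark 1 we may consider $\mathrm{mP}_Q$ with $\kappa>1$. Join a leaf $f$ without shunt to the hub, by a line of conductance
$$g:=\frac{4D^2(1+\kappa^2)}{(\kappa^2-1)\rho\,\theta}.$$
Fix its voltage at $v_f:=\rho^2(1+\theta^2)/(1+\kappa^2)$, and impose
$$P_f\le g\,v_f,\qquad Q_f\ge g(\kappa v_f-\rho).\tag{10}$$
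The second inequality is the only injection lower bound in the instance. At the hub impose only
$$P_o\le C_0+6D^2+3,\qquad\text{where }C_0:=g\Big(1-\frac{2\kappa\rho}{1+\kappa^2}\Big).\tag{11}$$
The data are rational and of polynomial length. For small $\gamma$ the voltage bounds lie in the stated band.

We first find the least real power that the hub must send to $f$. Write $(1+\mathbf{i}\kappa)V_fV_o^*=t+\mathbf{i}w$. By (8), as the phase of $V_f$ varies, the point $(t,w)$ runs over the circle
$$t^2+w^2=\rho^2(1+\theta^2\zeta^2).$$
Since $S_f=g(v_f-t)+\mathbf{i}g(\kappa v_f-w)$, the constraints (10) say that $t\ge0$ and $w\le\rho$. Moreover,
$$P_{of}=g\Big(v_o-\operatorname{Re}\Big[\frac{1+\mathbf{i}\kappa}{1-\mathbf{i}\kappa}(t-\mathbf{i}w)\Big]\Big)=g\Big(v_o+\frac{(\kappa^2-1)t-2\kappa w}{1+\kappa^2}\Big).$$

We claim that the minimum is attained at $(t,w)=(\rho\theta\zeta,\rho)$. If $|w|\le\rho$, then $t\ge\rho\theta\zeta$, and the value is no smaller because $\kappa>1$. If $w<-\rho$, then
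$$(\kappa^2-1)t-2\kappa w>2\kappa\rho\ge(\kappa^2-1)\rho\theta\zeta-2\kappa\rho$$
for small $\gamma$. This proves the claim. Consequently
$$\min P_{of}=C_0+\phi(x)+g\eta x.\tag{12}$$
By (4), $|g\eta x|=O(DH\theta)=O(\gamma)$, so we may assume $|g\eta x|\le1$.

Suppose $\sigma$ is a solution. Take $V$ from Lemma 3.3(b), and give $V_f$ the minimizing phase. By (9) and (12), $P_o=F+P_{of}$ satisfies (11). So the instance is feasible.

Conversely, let $V$ be feasible. Lemma 3.3(a), (9) and (12) give
$$P_o\ge C_0+6D^2+E-3.$$
By (11), $E\le6$. Lemma 3.2(c) then provides a solution. ■

Remark 2: Local minima. Apply the construction with $\alpha=0$, so that every $\sigma$ is a solution. By Lemma 3.2(c), each feasible value of $x$ lies at distance less than $G/2$ from one of the $2^m$ numbers $\sum_{k\ge1}\sigma_kD_k$. These are distinct multiples of $G$, and each of them is attained. The feasible set thus splits into $2^m$ nonempty disjoint compact pieces, and each piece contains a local minimizer. One lower bound on $n=4m+6$ buses can therefore create $2^{(n-6)/4}$ local minima, distinguished by the voltage of a single bus.

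### D. Case 2: One load is served exactly

At $\kappa=1$ neither lower bound is harmful on its own. We now show that fixing the injection of the leaf is hard at every ratio. The concave term enters through the objective, because the squared voltage of a constant-power load is a concave function of the squared voltage that feeds it.

Theorem 3.5: Suppose Assumption 1 holds with any fixed rational $\kappa>0$. Given an instance of $\mathrm{mP}_S$ and a rational number $C$, it is NP-hard to decide whether some feasible $V$ has $V^*V\le C$. This holds on trees of maximum degree four, under either one of the following further restrictions:

(i) the leaf $f$ consumes both real and reactive power;

(ii) all bounds on the magnitudes $|V_k|$ lie in $[0.95,1.05]$.

Proof: Let $\nu:=1$ for (i) and $\nu:=(33+56\mathbf{i})/65$ for (ii). In both cases $|\nu|=1$. Put
$$a:=\operatorname{Re}\nu,\qquad r:=\frac1{4a^2(1+\theta^2)},\qquad\mu:=\frac{\theta}{8aD^2}.$$
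We attach two leaves $f$ and $h$, both without shunts, to the hub of the feeder.

*The exceptional leaf.* The line $o\sim f$ has conductance $\theta$. We impose
$$S_f=-\theta(1+\mathbf{i}\kappa)\,r\nu^2,\qquad r\le v_f\le r+\theta/a.$$
The equality is equivalent to $V_fV_o^*=v_f+r\nu^2$. A suitable phase of $V_f$ exists exactly when
$$v_fv_o=|v_f+r\nu^2|^2=(v_f-r)^2+4a^2rv_f.$$
By (8), this says $(v_f-r)^2=4a^2\theta^2\zeta^2rv_f$. Its only root with $v_f\ge r$ is
$$v_f=r\Big(a\theta\zeta+\sqrt{1+a^2\theta^2\zeta^2}\Big)^2=r+\frac{\theta\zeta}{2a}+O(\theta^2)=r+\mu\phi(x)+O(\theta^2).\tag{13}$$
This root satisfies the upper voltage bound for small $\gamma$. Since the conductance is $\theta$, we also have $P_{of}=O(\theta)$.

*The supplying leaf.* The line $o\sim h$ has conductance $g:=2\rho/((1+\kappa^2)\mu)$. All injection bounds at $h$ are absent. Its voltage bounds are given by
$$v_h=\frac{\rho^2}{1+\kappa^2}+\mu z,\qquad0\le z\le4D^2.$$
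We have $v_o=1+O(\theta^2)$, $\mu z=O(\theta)$ and $g=O(D^2/\theta)$. Minimizing over the phase of $V_h$ therefore gives
$$\min P_{oh}=g\Big(v_o-\sqrt{(1+\kappa^2)v_ov_h}\Big)=g(1-\rho)-z+O(D^2\theta).$$
At the hub impose only $P_o\le g(1-\rho)$, where $P_o=F+P_{of}+P_{oh}$. By (4), the error terms total at most $1$ for small $\gamma$. So the hub constraint implies $z\ge F-1$, and it can be met whenever $z\ge F+1$.

*The objective.* Each of the $4m+5$ feeder buses has $v_i=1+O(\theta^2)$. Let $C_1:=4m+5+r+\rho^2/(1+\kappa^2)$. By (13) and (4),
$$\big|V^*V-C_1-\mu(\phi(x)+z)\big|=O(m\theta^2)=O(\gamma\mu),\tag{14}$$
which is at most $\mu$ for small $\gamma$. Set $C:=C_1+\mu(6D^2+4)$. All data are rational and of polynomial length.

Suppose $\sigma$ is a solution. Take the feeder voltages from Lemma 3.3(b), and let $z:=2(D-x)^2+2\le4D^2$. Then $z\ge F+1$, so these choices extend to a feasible $V$. By (9) and (14), $V^*V\le C$.

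Conversely, let $V$ be feasible. Combining $z\ge F-1$ with Lemma 3.3(a), (9) and (14), we get
$$V^*V\ge C_1+\mu(6D^2+E-4).$$
If $V^*V\le C$, then $E\le8$, and Lemma 3.2(c) provides a solution.

Finally, $\nu=1$ gives $P_f<0$ and $Q_f<0$, which is (i). The other choice makes $\sqrt r$ close to $65/66$, which gives (ii). ■

Remark 3: Operating points. In Theorem 3.4 with $\kappa>1$, the leaf is a generator at its lower reactive limit. In the solutions constructed there, the angle across its line is close to $\arctan(1/\kappa)<45^\circ$, and all other angle differences are close to zero. In Theorem 3.5 the leaf operates on the high-voltage branch but near the transfer limit of its line, with $|V_f|$ close to $1/2$ in case (i). We make no claim about a lightly loaded exceptional line.

### E. Extension: other semidefinite relaxations

One might try to handle the exceptional line by strengthening DDP with additional variables and constraints. To cover such attempts, let $\mathcal V\subset\mathbb R^n$ be the set of vectors $v=(|V_k|^2)_k$ with $V$ feasible.

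A *semidefinite relaxation of size $N$* is a set $\mathcal K\supseteq\mathcal V$ that is an affine image of an affine slice of the cone of real $N\times N$ positive semidefinite matrices. We call it *exact for diagonal costs* if
$$\inf_{v\in\mathcal K}\sum_kM_{kk}v_k=\min_{v\in\mathcal V}\sum_kM_{kk}v_k$$
for every diagonal $M\succeq0$. The set $\mathcal K$ may depend on the instance in any way, but not on $M$. In the cases of Theorem 3.1, DDP provides such a relaxation with $N=O(n)$.

The *psd rank* of a nonnegative matrix is the least $N$ for which its entries can be written as $\operatorname{tr}(A_iB_j)$, with real $N\times N$ matrices $A_i,B_j\succeq0$. We use three published results.

- Suppose finitely many affine functions are nonnegative on a set $\mathcal K$ of size $N$. Then the matrix of their values at finitely many points of $\mathcal K$ has psd rank at most $N+1$. This is [20, Theorem 3.3], after adding a diagonal entry fixed at one to carry constant terms.
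- The psd rank is lower semicontinuous [20, Theorem 2.12].
- The facet–vertex slack matrix of the correlation polytope $\operatorname{conv}\{uu^T:u\in\{0,1\}^q\}$ has psd rank at least $2^{cq^{2/13}}$, for an absolute constant $c>0$ [21, Theorem 1.1].

Transferring such bounds through a hardness reduction is a standard idea; see, e.g., [22].

Theorem 3.6: Fix a rational $\kappa>1$. For every $q\ge2$ there is a feasible instance of $\mathrm{mP}_Q$ with $n=16q^2+6$ buses, satisfying Assumption 1, for which every semidefinite relaxation that is exact for diagonal costs has size at least $2^{cq^{2/13}}-1$. The same holds for $\mathrm{mP}_P$ if $\kappa<1$.

Proof: By Remark 1 it suffices to treat $\mathrm{mP}_Q$. Take binary variables $u_i$ for $i\le q$, and $u_{ij},t_{ij}$ for $i<j\le q$, subject to
$$u_i+u_j=2u_{ij}+t_{ij}.$$
These equations force $u_{ij}=u_iu_j$. For each variable add a complementary one, with an equation stating that the two sum to one. Let $Z\subset\{0,1\}^{2q^2}$ be the solution set. Its points correspond to the vertices of the correlation polytope.

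Using the complementary variables, each facet inequality can be written on $Z$ as $w^Tz\ge\beta_w$, with $w\ge0$ and $\beta_w=\min_{z\in Z}w^Tz$. The slack matrix is then $\Sigma(w,z)=w^Tz-\beta_w$.

Let $m:=4q^2$. Impose on $\sigma\in\{\pm1\}^m$ the equations $\sigma_{2i-1}=\sigma_1$ for all $i$. For each defining equation $\sum_ic_iz_i=c_0$ of $Z$, impose also
$$\sum_ic_i(\sigma_1+\sigma_{2i})=2c_0\sigma_1.$$
The map $z_i=(1+\sigma_{2i-1}\sigma_{2i})/2$ takes the solutions of this system onto $Z$. Multiply the equations by successive powers of a large integer and add them. This gives a single equation $\sum_k\alpha_k\sigma_k=0$ with the same solutions in $\{\pm1\}^m$.

Apply the construction of Theorem 3.4 to this $\alpha$, leaving $K$ free. The instance has $4m+6$ buses. Define
$$z_i(v):=\tfrac12\big(1+\xi_{2i}/D_{2i}\big),$$
which is an increasing affine function of one squared voltage.

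By the proof of Theorem 3.4, for every $v\in\mathcal V$ there is a solution $\sigma$ with $|\xi_k-\xi_k^\sigma|<G/2$ for all $k$. Also every solution arises in this way. By (3), for $1\le k\le m$,
$$\Big|\frac{\xi_k}{D_k}-\sigma_{k-1}\sigma_k\Big|\le\frac1{K-1}+\frac1{2K}\le\frac2K.$$
So for every $v\in\mathcal V$, the vector $z(v)$ is within $1/K$ of a point of $Z$ in the maximum norm. Conversely, for each $z\in Z$ there is a $v^z\in\mathcal V$ with $z(v^z)$ within $1/K$ of $z$. It follows that the nonnegative matrices
$$\Sigma_K(w,z):=w^Tz(v^z)-\min_{v\in\mathcal V}w^Tz(v)$$
converge to $\Sigma$ as $K\to\infty$. By lower semicontinuity, we can fix $K$ so that $\Sigma_K$ has psd rank at least $2^{cq^{2/13}}$.

Up to an additive constant, each $w^Tz(v)$ is a nonnegative diagonal cost. If $\mathcal K$ is exact for diagonal costs, the affine functions $w^Tz(v)-\min_{\mathcal V}w^Tz$ are therefore nonnegative on $\mathcal K$. Since $\mathcal K$ contains every $v^z$, the psd rank of $\Sigma_K$ is at most $N+1$. ■

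Remark 4: Theorem 3.6 measures size against the number of buses. Its proof gives no bound on the length of the data.

## IV. Conclusion

This paper studied OPF on a tree that allows load over-satisfaction at every bus but one leaf. For lines with a common ratio $X/R$, a single injection lower bound either preserves the zero duality gap or makes feasibility NP-hard, and the change occurs at $X/R=1$. A fixed injection at the leaf makes voltage minimization NP-hard at every ratio. In the hard cases with a single lower bound there can be exponentially many local minima, and relaxations that are exact for all nonnegative diagonal costs can require superpolynomial size. The combinatorial structure lies in the convex, over-satisfied part of the network, and one non-convex line is enough to expose it.

The constructions rely on shunts, on bus-dependent voltage bounds and on admittances of very different sizes. It remains open whether one exceptional leaf is still hard without shunts, with one voltage band for all buses, or with data of polynomial magnitude.

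## References

[1] D. Bienstock and A. Verma, "Strong NP-hardness of AC power flows feasibility," *Operations Research Letters*, vol. 47, no. 6, 2019.

[2] X. Bai, H. Wei, K. Fujisawa, and Y. Wang, "Semidefinite programming for optimal power flow problems," *Int'l J. of Electrical Power & Energy Systems*, vol. 30, no. 6-7, 2008.

[3] J. Lavaei and S. H. Low, "Zero duality gap in optimal power flow problem," *IEEE Trans. on Power Systems*, vol. 27, no. 1, 2012.

[4] S. Bose, D. F. Gayme, S. Low, and K. M. Chandy, "Optimal power flow over tree networks," in *Proc. of the 49th Allerton Conf. on Communication, Control, and Computing*, 2011.

[5] B. Zhang and D. Tse, "Geometry of injection regions of power networks," *IEEE Trans. on Power Systems*, vol. 28, no. 2, 2013.

[6] S. Sojoudi and J. Lavaei, "Exactness of semidefinite relaxations for nonlinear optimization problems with underlying graph structure," *SIAM J. on Optimization*, vol. 24, no. 4, 2014.

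[7] S. Bose, D. F. Gayme, K. M. Chandy, and S. H. Low, "Quadratically constrained quadratic programs on acyclic graphs with application to power flow," *IEEE Trans. on Control of Network Systems*, vol. 2, no. 3, 2015. arXiv:1203.5599.

[8] S. H. Low, "Convex relaxation of optimal power flow, Part II: Exactness," *IEEE Trans. on Control of Network Systems*, vol. 1, no. 2, 2014. arXiv:1405.0814.

[9] B. Kocuk, S. S. Dey, and X. A. Sun, "Inexactness of SDP relaxation and valid inequalities for optimal power flow," *IEEE Trans. on Power Systems*, vol. 31, no. 1, 2016. arXiv:1410.1004.

[10] K. Lehmann, A. Grastien, and P. Van Hentenryck, "AC-feasibility on tree networks is NP-hard," *IEEE Trans. on Power Systems*, vol. 31, no. 1, 2016. arXiv:1410.8253.

[11] D. Bienstock and G. Muñoz, "LP formulations for polynomial optimization problems," *SIAM J. on Optimization*, vol. 28, no. 2, 2018.

[12] P. M. Pardalos and S. A. Vavasis, "Quadratic programming with one negative eigenvalue is NP-hard," *J. of Global Optimization*, vol. 1, 1991.

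[13] T. Matsui, "NP-hardness of linear multiplicative programming and related problems," *J. of Global Optimization*, vol. 9, 1996.

[14] "Standard quadratic programming is NP-hard with one negative direction," preprint arXiv:2612.16731, 2026.

[15] A. Del Pia and A. Khajavirad, "Treewidth and the complexity of box-constrained quadratic programs," preprint arXiv:2609.35595, 2026.

[16] A. Ben-Tal and A. Nemirovski, "On polyhedral approximations of the second-order cone," *Mathematics of Operations Research*, vol. 26, no. 2, 2001.

[17] D. Yarotsky, "Error bounds for approximations with deep ReLU networks," *Neural Networks*, vol. 94, 2017.

[18] B. Gärtner, C. Helbling, Y. Ota, and T. Takahashi, "Large shadows from sparse inequalities," preprint arXiv:1308.2495, 2013.

[19] M. R. Garey and D. S. Johnson, *Computers and Intractability*. W. H. Freeman, 1979.

[20] H. Fawzi, J. Gouveia, P. A. Parrilo, R. Z. Robinson, and R. R. Thomas, "Positive semidefinite rank," *Mathematical Programming*, vol. 153, 2015. Theorem numbers refer to arXiv:1407.4095.

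[21] J. R. Lee, P. Raghavendra, and D. Steurer, "Lower bounds on the size of semidefinite programming relaxations," in *Proc. of the 47th ACM Symp. on Theory of Computing*, 2015. arXiv:1411.6317.

[22] D. Avis and H. R. Tiwary, "On the extension complexity of combinatorial polytopes," *Mathematical Programming*, vol. 153, 2015.
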